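# On Approximately Reoptimizing Multi-Class Classifiers under Arbitrary Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learned $n$-class classifier can be adapted to a new cost matrix by multiplying each of its confidence scores by a class weight. Deng, Bourke, Scott, Schapire and Vinodchandran showed that finding the best weights is NP-hard. We determine the exponent of the best approximation ratio for arbitrary cost matrices. For every $\epsilon>0$, approximating the minimum cost within $n^{1-\epsilon}$ is NP-hard, even if the classes form two groups and only confusions between the groups are charged. In the other direction, a ratio of $O(n/\log n)$ is attainable in polynomial time, and a ratio of $1+\epsilon$ in time $(17/\epsilon)^n$ times a polynomial. We also show how to decide in polynomial time whether some reweighting meets prescribed upper bounds on all $n(n-1)$ confusion counts. The running times rely on recent preprints that solve mean-payoff games in polynomial time, and we prove that any finite approximation ratio requires solving such games. As a by-product, Minimum Monotone Satisfying Assignment for circuits with $N$ nodes is NP-hard to approximate within $N^{1-\epsilon}$.

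**Keywords:** classifier reoptimization, multi-class ROC analysis, hardness of approximation, monotone circuits, mean-payoff games.

## 1 Introduction

We ask how well an existing classifier can be tuned to a new cost model in a reasonable amount of time. The input consists of $m$ examples with labels $y_i\in\{1,\dots,n\}$, a confidence score $f_{ij}\ge0$ for each example $i$ and class $j$, and a cost $c(y,j)\ge 0$ for predicting $j$ when the label is $y$. All numbers are rational, and every example has at least one positive score. For a nonnegative weight vector $w$, the *winners* of example $i$ are

$$W_i(w)=\operatorname*{argmax}_{1\le j\le n}\ w_jf_{ij}.$$

The goal is to minimize

$$\mathrm{cost}(w)=\sum_{i=1}^m\ \max_{j\in W_i(w)}c(y_i,j). \tag{1}$$

We write opt for the minimum. Ties are resolved against the classifier, as in the decision problem of Deng et al. (2006). A sufficiently small perturbation of $w$ can only shrink the sets $W_i(w)$. Hence opt is attained by a positive vector that gives every example a single winner.

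As an illustration, suppose a diagnostic system distinguishes many subtypes of a lesion, some benign and some malignant. A clinic that uses it only to decide on referrals pays nothing for confusing two benign subtypes. It does pay for confusing a benign subtype with a malignant one. The clinic would like to adjust the system to these costs without retraining it.

With two classes, a scan along the ROC curve minimizes (1). Deng et al. (2006) proved that the general problem is NP-hard, and gave an exact algorithm that examines up to $(m+1)^{n^2-n}$ configurations. They also compared several heuristics. Most did well under uniform costs, but only two stood out under nonuniform costs. None came with a guarantee, which leaves open what an efficient method can promise for a general cost matrix.

We answer this question up to a factor of $n^{o(1)}$.

- For every $\epsilon>0$, approximating (1) within $n^{1-\epsilon}$ is NP-hard (Theorem 1). This holds for the two-group costs of the illustration, with scores in $\{0,1,2\}$. For the ordinal cost $|y-j|$, a ratio of $n^{1/3-\epsilon}$ is NP-hard (Corollary 1).
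- For any number of classes, one can decide in polynomial time whether some reweighting meets given upper bounds on all $n(n-1)$ confusion counts. If one does, a Pareto-optimal one can be found (Corollary 2).
- For every cost matrix, a ratio of $O(n/\log n)$ is attainable in polynomial time. A ratio of $1+\epsilon$ is attainable in time $(17/\epsilon)^n$ times a polynomial whose degree does not depend on $n$ (Theorem 4).

The two positive results are reductions to mean-payoff games. Their running times use the recent polynomial-time algorithms for these games (Fact 2). This dependence cannot be avoided, since deciding whether $\mathrm{opt}=0$ is already as hard as solving such a game (Proposition 1). The hardness results do not use Fact 2. They do need nonuniform costs, and we claim no new lower bound for plain classification error.

Section 2 reviews earlier work, and Section 3 proves the lower bounds. Section 4 gives the algorithm for prescribed operating points, which Section 5 turns into an approximation algorithm. Section 6 lists what remains open.

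## 2 Related Work

Lachiche and Flach (2003) posed the reweighting problem and proposed a hill-climbing method for it. Srinivasan (1999) placed the cost-optimal classifiers on a convex hull in the ROC space of dimension $n(n-1)$. Fieldsend and Everson (2005) searched for Pareto-optimal points of that space with an evolutionary algorithm. For the family of reweightings, Section 4 finds such points exactly.

Under uniform costs the problem contains directed feedback vertex set, which was recently shown to be NP-hard to approximate within any constant (OpenAI, 2026a). It also resembles the problem of minimizing the number of violated linear relations, where ratios roughly linear in the number of unknowns are known (Amaldi & Kann, 1998; Berman & Karpinski, 2002). A general cost matrix is different. Several predictions may be free for one example, so even the weight vectors of zero cost need not form a convex set. We know of no earlier polynomial-time approximation guarantee in this case.

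Our lower bound passes through Minimum Monotone Satisfying Assignment. Alekhnovich et al. (2001) and Dinur and Safra (2004) proved this problem NP-hard to approximate within factors of the form $2^{\log^{1-o(1)}N}$. Polynomial factors were, to our knowledge, available only under unproved conjectures, such as those on planted dense subgraphs (Charikar et al., 2016; Chlamtáč et al., 2023).

The closest proof technique is that of Umans (1999). He used dispersers to obtain polynomial gaps for related minimum-weight problems in which the circuit may contain negations. We borrow his idea of encoding a witness so that a small set of inputs contains few encodings. The new step is to recover those few witnesses with a *monotone* circuit of polynomial size. It combines three familiar devices:

- decoding one prefix at a time, as in sketching (Cormode & Muthukrishnan, 2005);
- representing each bit by two wires (Goldschlager, 1977);
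- using hash families to control monotone circuits on inputs of low weight (Marx, 2013).

Composing a circuit with itself to enlarge a gap is also standard (Umans, 1999; Alekhnovich & Razborov, 2008).

On the algorithmic side, systems of max-plus inequalities are known to be equivalent to mean-payoff games (Möhring et al., 2004; Akian et al., 2012). Proposition 1 transfers that equivalence to classifiers. Games in which a player may forbid a limited number of moves at each vertex appear in Karzanov and Lebedev (1993) and Khachiyan et al. (2008). We observe that errors have this form once they are grouped by *predicted* class.

## 3 Hardness

We first name the two problems involved.

**Definition 1.** Problem **MinCostReweight**

Given: scores $f_{ij}$, labels $y_i$ and an $n\times n$ cost matrix $c$.

Goal: find a nonnegative vector $w$ that minimizes (1).

A cost matrix is *two-group* if every class has a sign, and $c(y,j)$ is $0$ when $y$ and $j$ have the same sign and $1$ otherwise.

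**Definition 2.** Problem **MMSA** (Minimum Monotone Satisfying Assignment)

Given: a monotone circuit $C$, whose nodes are inputs, constants, and AND and OR gates of fan-in two.

Goal: find a smallest set $P$ of inputs that $C$ accepts, meaning that $C$ outputs 1 when exactly the inputs in $P$ are set to 1.

We write $\mu(C)$ for the size of such a set, with $\mu(C)=\infty$ if there is none.

**Theorem 1.** *For every $\epsilon\in(0,1/2)$ it is NP-hard to distinguish instances of* MinCostReweight *with $\mathrm{opt}\le n^{\epsilon}$ from instances with $\mathrm{opt}\ge n^{1-\epsilon}$. This holds for two-group costs, scores in $\{0,1,2\}$, at most three positive scores per example, and $m=O(n^2)$. In particular, for every $\epsilon>0$, approximation within $n^{1-\epsilon}$ is NP-hard.*

We derive this from the corresponding statement for circuits.

**Theorem 2.** *For every $\epsilon\in(0,1/2)$ it is NP-hard to distinguish monotone circuits with $N$ nodes and $\mu\le N^{\epsilon}$ from those with $\mu\ge N^{1-\epsilon}$.*

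Both reductions are deterministic, and neither uses the PCP theorem. The one outside ingredient is the following expander construction, stated with its error parameter set to $1/2$.

**Fact 1** (Guruswami, Umans & Vadhan, 2009, Theorem 1.3). *Fix $\alpha>0$. For all integers $2\le R\le S$ there is a map $\Gamma:[S]\times[D]\to[M]$, computable in time polynomial in $\log S$, with*

$$D=O\big((\log S\,\log R)^{1+1/\alpha}\big),\qquad M\le D^2R^{1+\alpha},$$

*such that $|\Gamma(A\times[D])|\ge RD/2$ for every $A\subseteq[S]$ of size $R$.*

### 3.1 A Monotone Search Circuit

The first step creates a gap that is nearly as large as the number of *inputs*.

**Lemma 1.** *Fix $\alpha\in(0,1)$. Given a Boolean formula $\varphi$, one can construct in polynomial time an integer $K\ge|\varphi|$ and a monotone circuit $C$ with $M$ inputs, where $K\le M\le K^{1+2\alpha}$, such that:*

1. *if $\varphi$ is satisfiable, then $\mu(C)\le K^{\alpha}$;*
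2. *if $\varphi$ is unsatisfiable, then $\mu(C)\ge K$.*

*Proof.* By adding unused variables, assume that $\varphi$ has $s$ variables, that its length is at most $s$, and that $s$ exceeds a constant depending on $\alpha$. For a binary string $a$ of length at most $s$, let $\langle a\rangle$ be the integer with binary expansion $1a$. These integers are distinct and less than $2^{s+1}$. Appending a bit $b$ gives $\langle ab\rangle=2\langle a\rangle+b$.

Let $K=s^{\gamma}$, where $\gamma$ is a fixed integer with $\gamma\alpha\ge 4(1+1/\alpha)+2$. Take $\Gamma$ from Fact 1 with $S=2^{s+1}$ and $R=2K$. For large $s$ we have $D\le s^{2(1+1/\alpha)}$, and hence $s^2D^2\le K^\alpha$. It follows that

$$sD\le K^\alpha\qquad\text{and}\qquad K\le M\le 4D^2K^{1+\alpha}\le K^{1+2\alpha},$$

where $M\ge K$ comes from the expansion property. The inputs of our circuit are the elements of $[M]$. The *code* of a string $a$ is the set

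$$\Gamma(a)=\{\Gamma(\langle a\rangle,d):d\in[D]\}.$$

Given $P\subseteq[M]$, call a string *live* if $P$ contains the code of each of its nonempty prefixes, including the string itself. The empty string is always live. The codes of any $2K$ strings together have at least $K$ elements. Therefore

$$|P|<K\quad\Longrightarrow\quad\text{at most }2K\text{ strings are live.} \tag{2}$$

The circuit will list the live strings in order of length and test those of length $s$ against $\varphi$. It stores them in hash tables, which we now describe.

*Registers.* A register of length $\ell$ consists of a flag wire and a wire $(k,b)$ for each position $k\le\ell$ and bit $b$. It can be in the following states, among others.

- It is *empty* if all its wires are 0.
- It *holds* $a$ if its flag is 1 and wire $(k,b)$ is 1 exactly when $a_k=b$.
- It *covers* $a$ if its flag and all the wires $(k,a_k)$ are 1, whatever the other wires carry.

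Let $\theta$ be a predicate on strings of length $\ell$, computed by a circuit that may use negations. Compute both the value and the complement of each gate by De Morgan's laws. Read the literals $a_k$ and $\neg a_k$ from the wires $(k,1)$ and $(k,0)$, and AND the output with the flag. This gives a monotone circuit $[\theta]$ of proportional size.

The circuit $[\theta]$ outputs 0 on an empty register and $\theta(a)$ on a register that holds $a$. By monotonicity, it outputs 1 on any register that covers a string satisfying $\theta$.

*The table for one prime.* Fix a prime $p$. For each $\ell\in\{0,\dots,s\}$ and each residue $z$ modulo $p$, we build a register $T_{\ell,z}$ of length $\ell$. The flag of $T_{0,z}$ is the constant 1 if $z\equiv1$ and the constant 0 otherwise. Level $\ell+1$ is obtained from level $\ell$ in three steps.

**A. Extend.** For each residue $z$ and bit $b$, form a register $E_{z,b}$ of length $\ell+1$ by copying $T_{\ell,z}$. Its new wire $(\ell+1,b)$ equals the flag, and its new wire $(\ell+1,1-b)$ is 0.

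**B. Filter.** For $d\in[D]$ and $x\in[M]$, let $\theta_{d,x}(a)$ be the predicate $\Gamma(\langle a\rangle,d)=x$. AND every wire of $E_{z,b}$ with

$$\bigwedge_{d\in[D]}\ \bigvee_{x\in[M]}\Big([\theta_{d,x}](E_{z,b})\wedge(\text{input }x)\Big). \tag{3}$$

**C. Merge.** Let $T_{\ell+1,z'}$ be the wire-by-wire OR of the filtered registers $E_{z,b}$ with $2z+b\equiv z'\pmod p$.

Now put

$$C_p=\bigvee_z\,[\varphi](T_{s,z}),\qquad C=\bigwedge_pC_p,$$

where $p$ ranges over the first $2K^2s$ primes. These primes are bounded by a polynomial in $s$, and each $\theta_{d,x}$ has a circuit that can be built in polynomial time. So $C$ is monotone and can be built in polynomial time.

*The satisfiable case.* Let $a^*$ satisfy $\varphi$, and let $P$ be the union of the codes of its $s$ nonempty prefixes. Then $|P|\le sD\le K^\alpha$.

Fix any $p$. We claim that for each $\ell$, the prefix $a$ of $a^*$ of length $\ell$ is covered by $T_{\ell,z}$, where $z\equiv\langle a\rangle$. This is true for $\ell=0$. Suppose it is true for some $\ell<s$, and let $b$ be the next bit of $a^*$. Then $E_{z,b}$ covers $ab$. Since $\Gamma(ab)\subseteq P$, expression (3) is 1, so filtering changes nothing. Merging places these wires in the register with residue $\langle ab\rangle$ and can only add ones. This proves the claim.

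Some register at level $s$ therefore covers $a^*$, and so $C_p=1$. This holds for every $p$, whether or not strings collide in its table. Hence $C$ accepts $P$.

*The unsatisfiable case.* Let $|P|<K$. By (2) there are fewer than $2K^2$ pairs of distinct live strings. For each such pair $a,a'$, the nonzero integer $\langle a\rangle-\langle a'\rangle$ has at most $s$ prime divisors. So one of our primes $p$ gives all live strings distinct residues.

For this $p$, we claim that $T_{\ell,z}$ holds the live string of length $\ell$ and residue $z$ if there is one, and is empty otherwise. This is true for $\ell=0$. Suppose it is true for some $\ell<s$.

If $T_{\ell,z}$ is empty, so is $E_{z,b}$. If $T_{\ell,z}$ holds $a$, then $E_{z,b}$ holds $ab$, and (3) is 1 exactly when $\Gamma(ab)\subseteq P$. As $a$ is live, this happens exactly when $ab$ is live. Every live string of length $\ell+1$ extends a live string of length $\ell$. So the filtered registers hold precisely the live strings of length $\ell+1$, once each, and the remaining ones are empty. These strings have distinct residues, so no two of them are merged. This proves the claim.

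No string satisfies $\varphi$, so $C_p=0$ and $C$ rejects $P$. □

### 3.2 Absorbing the Size of the Circuit

The circuit of Lemma 1 has many more gates than inputs. Composition raises the gap and the number of inputs to the same power, while this overhead is paid only once.

*Proof of Theorem 2.* Apply Lemma 1 with $\alpha=\epsilon/3$. The circuit $C$ has at most $K^\kappa$ nodes, for a constant $\kappa$ that depends only on $\alpha$.

Let $C^{(1)}=C$. Obtain $C^{(h+1)}$ from $C$ by replacing each input with the output of its own copy of $C^{(h)}$, on fresh inputs. A set is accepted by $C^{(h+1)}$ exactly when the copies that accept it form a set accepted by $C$. The copies have disjoint inputs, so $\mu(C^{(h)})=\mu(C)^h$.

Take the constant $h=\lceil\kappa/\alpha\rceil$ and write $X=K^h$. The number $N$ of nodes of $C^{(h)}$ satisfies

$$X\le M^h\le N\le K^\kappa(1+M+\dots+M^{h-1})\le K^{\alpha h}M^h\le X^{1+3\alpha}.$$

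If $\varphi$ is satisfiable, then $\mu(C^{(h)})\le X^\alpha\le N^\epsilon$. Otherwise $\mu(C^{(h)})\ge X\ge N^{1/(1+3\alpha)}\ge N^{1-\epsilon}$. □

### 3.3 From Circuits to Classifiers

*Proof of Theorem 1.* Let $C$ be a monotone circuit with $N$ nodes and output node $o$. Each node $v$ gives a positive class $v^+$ and a negative class $v^-$. One more negative class $\star$ serves as a reference. Thus $n=2N+1$, and we use the two-group cost.

Let $A$ be a set of classes of one sign, and let $u$ be a class of the other sign. We write $A\succ u$ for an example whose label lies in $A$ and whose scores are 1 on $A$, 2 on $u$, and 0 elsewhere. It costs 0 if

$$\max_{j\in A}w(j)>2w(u), \tag{4}$$

and it costs 1 otherwise. We include three kinds of examples.

**A. Gates.** For each node $v$, include $\{v^-\}\succ v^+$. For each gate $v=u_1\wedge u_2$, include $\{u_1^+\}\succ v^-$ and $\{u_2^+\}\succ v^-$. For each gate $v=u_1\vee u_2$, include $\{u_1^+,u_2^+\}\succ v^-$.

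**B. Output and constants.** Include $\{o^+\}\succ\star$. For each node $v$ that is the constant 0, include $\{\star\}\succ v^+$.

**C. Inputs.** For each input $x$, include $\{\star\}\succ x^+$.

Every example of kind A or B is repeated $N$ times, and every example of kind C appears once. So $m=O(N^2)$. We claim that

$$\min\{\mu(C),N\}\le\mathrm{opt}\le\mu(C). \tag{5}$$

For the upper bound, evaluate $C$ on an accepted set $P$. List the classes of the false nodes first, then $\star$, and then the classes of the true nodes. Within each of the two blocks, put every gate before the nodes it reads, and put $v^+$ immediately before $v^-$. Give the $k$th class in the list the weight $3^k$. Then (4) holds exactly when some class of $A$ comes after $u$.

Every node read by a false gate comes after that gate. So does every true node read by a true gate. Hence all examples of kind A cost 0. Those of kind B cost 0 because $o$ is true and the constants 0 are false. An example of kind C costs 1 exactly when $x\in P$. The total cost is $|P|$.

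For the lower bound, suppose that $\mathrm{cost}(w)<N$. Then (4) holds for all examples of kinds A and B. Let $P$ be the set of inputs whose example costs 1, so that $|P|=\mathrm{cost}(w)$. Call a node $v$ *high* if $w(v^+)>w(\star)$.

We show by induction that every high node is true on $P$. A high input violates (4) for its example and so lies in $P$. A constant 0 is never high, and a constant 1 is true. If a gate $v$ is high, then $w(v^-)>w(v^+)>w(\star)$. By kind A, both nodes it reads are high if it is an AND gate, and at least one is high if it is an OR gate. In either case $v$ is true.

By kind B the output is high, so $C$ accepts $P$. This proves (5). The theorem follows from Theorem 2 applied with $\epsilon/2$. □

The zero off-diagonal entries of the two-group matrix are not essential.

**Corollary 1.** *For every $\epsilon>0$,* MinCostReweight *is NP-hard to approximate*

1. *within $n^{1-\epsilon}$ when $c$ is a metric with polynomially bounded integer values;*
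2. *within $n^{1/3-\epsilon}$ when $c(y,j)=|y-j|$.*

*Proof.* Start from an instance of Theorem 1. For the first part, charge 1 for confusing two classes of the same sign and $m$ for confusing classes of opposite signs. This is a metric. The new optimum lies between $m\cdot\mathrm{opt}$ and $m(\mathrm{opt}+1)$.

For the second part, number the positive classes first, then $Q=mn$ new classes whose scores are all zero, and then the negative classes. A confusion within a sign costs at most $n$, and a confusion across signs costs between $Q$ and $2Q$. The new classes do not change which old classes win, and they never win when the weights are positive. So the new optimum lies between $Q\cdot\mathrm{opt}$ and $Q(2\,\mathrm{opt}+1)$. The number of classes is now $O(n^3)$. □

## 4 Operating-Point Algorithm

We now show that the problem becomes tractable if one says in advance how many errors each predicted class may make. A *budget* is a triple $(j,E,t)$, where $j$ is a class, $E$ is a list of examples with repetitions allowed, and $t\ge0$ is an integer. A vector $w$ *meets* the budget if at most $t$ entries $i$ of $E$ have $j\in W_i(w)$. Given a collection of budgets, we want to meet all of them.

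### 4.1 Mean-Payoff Games

A mean-payoff game is a finite directed graph with an integer reward $r(v,u)$ on each edge. Every vertex has an outgoing edge and belongs to one of two players, Max and Min. The owner of the current vertex chooses the next edge. Max tries to maximize the long-run average reward, and Min tries to minimize it.

**Fact 2** (Lu, Xiao & Fang, 2026, Theorem 1, with no random vertices; see also arXiv:2612.09645). *In time polynomial in the binary length of a mean-payoff game, one can compute the value of every vertex and, for each player, a positional strategy that is optimal from every vertex.*

We use Fact 2 only as a subroutine. The algorithm of OpenAI (2026b) could be substituted for it, at the price of turning the polynomial factors below into quasi-polynomial ones.

A *potential* is an integer function $\pi$ on the vertices such that the inequality

$$\pi(v)\le r(v,u)+\pi(u) \tag{6}$$

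holds for at least one edge leaving each Max vertex and for every edge leaving each Min vertex.

It is well known that a potential exists if and only if all values are nonnegative. Indeed, if Max always follows edges satisfying (6), the accumulated reward stays bounded below. Conversely, suppose all values are nonnegative, and delete the Max edges not used by an optimal positional strategy. No negative cycle remains. We may then take $\pi(v)$ to be the least reward of a finite, possibly empty, path from $v$.

So in polynomial time we can find a potential or learn that none exists. In absolute value, the potential found is at most the number of vertices times the largest absolute reward.

### 4.2 Budgets as a Game

By perturbation, it suffices to look for a positive $w$. We first simplify each budget $(j,E,t)$.

- Entries with $f_{ij}=0$ are never won by $j$, so we delete them.
- Entries whose only positive score is $f_{ij}$ are always won by $j$, so we delete them and reduce $t$ accordingly.
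- If now $t<0$, there is no solution. If $t\ge|E|$, we discard the budget.

Next we pass to rounded logarithms. Scale the scores to be integers bounded by $F\ge2$, and let $B=12nF^n$. For each positive score compute an integer $s_{ij}$ with $|s_{ij}-B\ln f_{ij}|\le1$. For classes $j\ne k$ with $f_{ij},f_{ik}>0$, put

$$\lambda_{ijk}=\ln(f_{ik}/f_{ij}),\qquad d_{ijk}=s_{ik}-s_{ij}-4.$$

Then

$$B\lambda_{ijk}-6\le d_{ijk}\le B\lambda_{ijk}-2. \tag{7}$$

For $\beta\in\mathbb Z^n$, let $\sigma_{ij}(\beta)=\max_k(\beta_k+d_{ijk})$, where $k$ ranges over the classes other than $j$ with $f_{ik}>0$. Call $\beta$ *valid* if, for every budget $(j,E,t)$, at most $t$ entries $i$ of $E$ have $\sigma_{ij}(\beta)<\beta_j$.

**Lemma 2.** *The budgets can be met if and only if a valid $\beta$ exists. If $\beta$ is valid, they are met by every $w$ with $|\ln w_j-\beta_j/B|\le 1/(2B)$ for all $j$.*

*Proof.* Let $\beta$ be valid and let $w$ be as stated. If $\sigma_{ij}(\beta)\ge\beta_j$, then (7) gives a class $k$ with $\beta_j-\beta_k\le B\lambda_{ijk}-2$. Hence $\ln w_j-\ln w_k<\lambda_{ijk}$, that is, $w_jf_{ij}<w_kf_{ik}$. So $j\notin W_i(w)$, and every budget is met.

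Conversely, let a positive $w$ meet the budgets. For every pair $(i,j)$ with $f_{ij}>0$ and $j\notin W_i(w)$, choose a winner $k$ of example $i$. Draw an arc from $j$ to $k$ of length $d_{ijk}$.

On each arc, $\lambda_{ijk}>\ln w_j-\ln w_k$. So the sum of the $\lambda$'s around a simple cycle is positive. That sum is the logarithm of a ratio of two integers bounded by $F^n$, and is therefore at least $\ln(1+F^{-n})\ge1/(2F^n)$. By (7), the cycle has length at least $B/(2F^n)-6n=0$.

There are thus no negative cycles, and shortest paths give integers $\beta$ with $\beta_j\le\beta_k+d_{ijk}$ on every arc. For this $\beta$, the inequality $\sigma_{ij}(\beta)<\beta_j$ can hold only when $j\in W_i(w)$. So $\beta$ is valid. □

Validity says that, for each budget, $\beta_j$ is at most the $(t+1)$st smallest of the numbers $\sigma_{ij}(\beta)$ with $i\in E$. An insertion sorting network computes this order statistic with $O(|E|^2)$ binary minimum and maximum gates. We turn these networks into a game as follows.

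- Each class $j$ is a Min vertex. It has a loop, and an edge to the output of the network of each of its budgets. These edges have reward 0.
- Each minimum gate is a Min vertex and each maximum gate is a Max vertex. It has edges of reward 0 to its two arguments.
- The network input for entry $i$ of a budget on class $j$ is a Max vertex. It has an edge of reward $d_{ijk}$ to each class $k\ne j$ with $f_{ik}>0$.

A valid $\beta$ extends to a potential by giving each network vertex the value that it computes from $\beta$. Conversely, let $\pi$ be a potential and let $\beta$ be its restriction to the classes. By induction through a network, $\pi$ is at most the value computed from $\beta$ at each of its vertices. Inequality (6) at the class vertices then says that $\beta$ is valid.

For the potential of Section 4.1, each $|\beta_j|/B$ is bounded by a polynomial in the input length. So a rational $w$ as in Lemma 2 can be computed in polynomial time. We have proved the following.

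**Theorem 3.** *Finding a weight vector that meets a given collection of budgets, or determining that there is none, reduces in polynomial time to solving one mean-payoff game. By Fact 2, it can be done in polynomial time for any number of classes.*

For $y\ne j$, define the confusion count

$$N_{yj}(w)=|\{i:y_i=y,\ j\in W_i(w)\}|.$$

Up to normalization by class sizes, these are the coordinates of $w$ in ROC space. Call $w$ *Pareto-optimal* if no other vector lowers one of them without raising another.

**Corollary 2.** *Using Fact 2, each of the following takes polynomial time:*

1. *given integer targets $\tau_{yj}\ge0$, finding a Pareto-optimal $w$ with $N_{yj}(w)\le\tau_{yj}$ for all $y\ne j$, or reporting that no vector meets the targets;*
2. *deciding whether a given $w$ is Pareto-optimal;*
3. *minimizing $\max_{y\ne j}c(y,j)N_{yj}(w)$ exactly.*

*Proof.* Each target is a budget on class $j$ whose list consists of the examples labeled $y$. We may assume that every target is at most $m$. If the targets can be met, lower them one after another, each as far as feasibility allows. No entry of the resulting matrix can be lowered further. Any vector that meets it therefore attains it exactly and is Pareto-optimal.

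For the second task, try lowering each positive count of $w$ by one while bounding the others by their current values. For the third, test each of the $O(n^2m)$ possible values of the objective. □

## 5 Approximation Algorithm

### 5.1 Guessing the Budgets

Split the cost by predicted class:

$$C_j(w)=\sum_{i:\,j\in W_i(w)}c(y_i,j).$$

Then $\mathrm{cost}(w)\le\sum_jC_j(w)$, with equality when there are no ties. If we knew the values $C_j$ at an optimal vector, Theorem 3 would essentially finish the job. We guess these values coarsely, and we save further time by using one guess for a whole block of classes.

Fix a block size $g\in\{1,\dots,n\}$ and a rational accuracy $\epsilon\in(0,1]$. Partition the classes into $k=\lceil n/g\rceil$ blocks $G_1,\dots,G_k$ of size at most $g$. Let $Z=\lfloor(1+4/\epsilon)k\rfloor$. The algorithm has three steps.

1. For each class $j$, form a budget with $t=0$ from the examples with $c(y_i,j)>0$. If these budgets can all be met, return a vector that meets them.
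2. Let $c_{\min}$ and $c_{\max}$ be the least and greatest positive costs. Let $U$ range over the numbers $2^\ell c_{\min}\le mc_{\max}$ with $\ell=0,1,2,\dots$. Let $z$ range over the vectors of $k$ nonnegative integers with sum at most $Z$. For each pair $(U,z)$:
   - set $\Delta=\epsilon U/(2k)$ and $a_{ij}=\min\{\lfloor m\,c(y_i,j)/\Delta\rfloor,\ mZ+1\}$;
   - give each class $j\in G_r$ the budget that lists example $i$ exactly $a_{ij}$ times and has $t=mz_r$;
   - apply Theorem 3, and record the vector if one is found.
3. Return the recorded vector of least cost.

Step 1 succeeds exactly when $\mathrm{opt}=0$. Otherwise $c_{\min}\le\mathrm{opt}\le mc_{\max}$, so some $U$ satisfies $U\le\mathrm{opt}<2U$. Fix this $U$. Let $w^*$ be an optimal vector without ties, and put

$$z_r=\Big\lceil\frac1\Delta\sum_{j\in G_r}C_j(w^*)\Big\rceil.$$

Then $\sum_rz_r\le\mathrm{opt}/\Delta+k\le(1+4/\epsilon)k$, so this $z$ is tried. For $j\in G_r$, the number of list entries that $j$ wins under $w^*$ is at most $mC_j(w^*)/\Delta\le mz_r$. Hence the budgets can be met, and some vector $w$ is recorded.

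Under $w$, class $j$ wins no example with $a_{ij}=mZ+1$. Every example that it does win therefore has $c(y_i,j)\le(a_{ij}+1)\Delta/m$. This gives $C_j(w)\le(z_r+1)\Delta$ for $j\in G_r$. Summing over the classes,

$$\mathrm{cost}(w)\le g\Delta\sum_{r=1}^k(z_r+1)\le g(\mathrm{opt}+2k\Delta)=g(\mathrm{opt}+\epsilon U)\le(1+\epsilon)\,g\cdot\mathrm{opt}.$$

The number of vectors $z$ is

$$\binom{Z+k}{k}\le\big(e(2+4/\epsilon)\big)^k\le(17/\epsilon)^k.$$

Let $L$ be the binary length of the instance. The number of values of $U$ and the lengths of the lists are polynomial in $L$ and $1/\epsilon$. Taking $g=\lceil n/\log_2n\rceil$ with $\epsilon=1$, or taking $g=1$, gives the two special cases below.

**Theorem 4.** *Using Fact 2, for every nonnegative cost matrix, every $g\in\{1,\dots,n\}$ and every rational $\epsilon\in(0,1]$, a vector of cost at most $(1+\epsilon)g\cdot\mathrm{opt}$ can be found deterministically in time $(17/\epsilon)^{\lceil n/g\rceil}\,\mathrm{poly}(L,1/\epsilon)$. In particular,* MinCostReweight *can be approximated*

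1. *within $O(n/\log n)$ in polynomial time;*
2. *within $1+\epsilon$ in time $(17/\epsilon)^n\,\mathrm{poly}(L,1/\epsilon)$.*

### 5.2 Why Games Are Needed

An algorithm with any finite approximation ratio must return a vector of cost zero whenever one exists. This alone is enough to solve mean-payoff games.

**Proposition 1.** *Deciding whether a given vertex of a mean-payoff game has nonnegative value reduces in polynomial time to deciding whether $\mathrm{opt}=0$ under two-group costs.*

*Proof.* Let the given vertex be $v_0$, and let the game have $N_0$ vertices and absolute rewards at most $H_0$. For each vertex $v$ add a Max vertex $v'$, and redirect all edges entering $v$ to $v'$. Give $v'$ an edge of reward 0 to $v$. If $v\ne v_0$, also give it a *reset* edge of reward $-(N_0H_0+1)$ to $v_0$.

If $v_0$ had nonnegative value, Max can now reach $v_0$ from anywhere and then play optimally. So all values are nonnegative. Otherwise, Min has a positional strategy in the old game under which every cycle reachable from $v_0$ is negative. Under that strategy every path from $v_0$ has reward at most $N_0H_0$, so the reachable cycles through a reset edge are negative too. Thus the new game has a potential exactly when $v_0$ had nonnegative value.

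Let the new game have $N$ vertices and absolute rewards at most $H$. Put $\delta=1/(2N)$ and $\eta=\delta/(2(H+1)^2)$. Give each edge the factor

$$q(v,u)=1+\eta\,(r(v,u)+\delta).$$

We use $x-x^2\le\ln(1+x)\le x$ for $|x|\le1/2$. For a simple cycle with $\ell$ edges and total reward $\rho$, the logarithm of the product of its factors lies between $\eta(\rho+\ell\delta/2)$ and $\eta(\rho+1/2)$. So the product exceeds 1 exactly when $\rho\ge0$.

Create classes $v^+$ and $v^-$ for each vertex. As in Section 3.3, each of the following conditions is the condition for one example to cost 0:

- $w(v^-)>w(v^+)$, for each vertex $v$;
- $q(v,u)\,w(u^+)>w(v^-)$, for each edge $(v,u)$ leaving a Min vertex;
- $\max_{(v,u)}q(v,u)\,w(u^+)>w(v^-)$, for each Max vertex $v$.

A system of strict ratio inequalities has a positive solution exactly when the product of its factors around every simple cycle exceeds 1. Hence $\mathrm{opt}=0$ if and only if one edge can be chosen at each Max vertex so that no negative cycle remains. This is the condition for a potential to exist. □

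## 6 Conclusions and Future Work

For arbitrary cost matrices, no polynomial-time reweighting method can guarantee a ratio of $n^{1-\epsilon}$ unless P = NP. With the recent algorithms for mean-payoff games, a ratio of $O(n/\log n)$ can be guaranteed. The algorithms also locate the difficulty. Any prescribed division of the errors among the predicted classes can be tested efficiently, and the hard part is choosing that division.

Several questions remain. We do not know whether a ratio of $o(n/\log n)$ is attainable in polynomial time, or whether the exponent $1/3$ for ordinal costs can be raised. Our hard instances need either zero off-diagonal costs or a large ratio between costs, so they do not settle uniform or nearly uniform costs. Finally, the circuits of Lemma 1 are deep, and our proof does not extend Theorem 2 to formulas or to circuits of bounded depth.
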